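# Maximum Likelihood Estimation in Planar $p$-Spin Models at Low Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the ferromagnet on $\mathbb Z^2$ in which the spins of each translate of a fixed set $S$ interact, where the differences of $S$ generate $\mathbb Z^2$. The triangular and square plaquette models are examples. For all sufficiently large inverse temperatures $\beta$ and all fields $h>0$, we find the limit laws of the marginal and joint maximum likelihood (ML) estimates from one sample, along a dyadic sequence of tori. Off the curve $\sinh2\beta\,\sinh2h=1$ the free energy is twice continuously differentiable and the estimates are asymptotically normal. On the curve two phases coexist, each with finite susceptibility and Gaussian fluctuations. There each marginal estimate converges to a mixture of two half-normal laws and an atom, with weights $\frac14,\frac14,\frac12$, and the joint limit law puts mass $\frac12$ on the tangent to the curve. The three-component mixture found by Mukherjee, Son and Bhattacharya in the $p$-spin Curie–Weiss model therefore also occurs with short-range interactions.

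## 1. Introduction

Interactions among three or more spins can produce a first-order transition in a nonzero field, which the Lee–Yang theorem forbids for pair ferromagnets. Mukherjee, Son and Bhattacharya [17] worked out the statistical consequences in the $p$-spin Curie–Weiss model, following the treatment of $p=2$ by Comets and Gidas [7]. They found a critical curve on which the ML estimates converge to a mixture of two half-normal laws and an atom. Their proof uses the fact that the likelihood depends only on the magnetization. This leaves open what happens on a lattice, where the partition function admits no such reduction.

We answer this question at low temperature for planar models with one interaction per site. Fix a set $S\subset\mathbb Z^2$ of $p$ points such that $0\in S$ and $S$ generates $\mathbb Z^2$. This forces $p\ge3$. On the torus $\mathbb T=(\mathbb Z/n\mathbb Z)^2$, with $N=n^2$, define
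$$
\mathbb P_{\beta,h}(s)=e^{\beta H(s)+hM(s)-F_N(\beta,h)},\qquad H=\sum_{z\in\mathbb T}\prod_{u\in S}s_{z+u},\qquad M=\sum_{x\in\mathbb T}s_x,
$$
for $s\in\{-1,1\}^{\mathbb T}$. The set $\{(0,0),(1,0),(0,1)\}$ gives the triangular plaquette model [18], and $\{0,1\}^2$ gives the square plaquette model. Any non-collinear shape gives independent copies of a model of our type, while a collinear shape gives one-dimensional chains.

For $\beta$ large and $h>0$ we prove the following.

- The free energy is $C^2$ off one explicit curve. The magnetization jumps across that curve, and the susceptibilities have finite limits from both sides (Theorem 1).
- Off the curve, the ML estimates are asymptotically normal and efficient (Theorem 2).
- On the curve, the marginal estimates have the three-component limit, with weights that do not depend on $S$ or $\beta$ (Theorem 3).
- Joint estimation, which is impossible in the Curie–Weiss model, works at rate $\sqrt N$. On the curve the joint limit law has a singular component of mass $\frac12$ (Theorem 4).

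We do not treat higher dimensions, or the high-temperature end of the coexistence curve, which corresponds to the special point of [17].

### 1.1. Related Work

For lattice Gibbs fields, ML estimates are consistent regardless of phase transitions [6]. Limit laws are known on several dense and random graphs [15, 23]. For pseudolikelihood estimation in higher-order models, see [8, 16].

For models covered by Pirogov–Sinai theory, Borgs and Kotecký [2] give two-phase expansions of the kind needed in Section 3. The standard hypotheses of that theory fail here. There is a single ground state, the competing phase is disordered, and the cost of a minus spin in the field is only of order $e^{-2\beta}$.

The self-duality of these models is classical. First-order transitions on the self-dual curve were reported in [11, 20], and later in the theory of glasses [9, 22, 1]. Those papers use simulations or approximations, and locate the transition by assuming that it is unique. Rigorous results at zero field appear in [4].

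The existence of a jump does not determine the law of an estimator. For that we need decay of correlations inside each phase, uniformly up to the curve. Our main tool is an $\ell^2$ bound on a line-to-line transfer matrix, with an error proportional to the number of minus spins plus a very small volume term. It rests on the incompatibility of order and disorder parameters, an idea due to Kadanoff and Ceva [12] (see also Levin [14]). We also use the many-body random-cluster representation [10], the Griffiths inequalities [13], and an argument of Shearer type [5].

### 1.2. Organization

Section 2 states the results. Section 3 derives them from a fluctuation theorem, and Section 4 constructs confidence intervals. The fluctuation theorem is proved in Appendices A–D.

## 2. Main Results

### 2.1. Preparations

Write $\theta=(\beta,h)$ and $X=(H,M)$, and put
$$a=1-e^{-2h},\qquad b=1-\tanh\beta .$$
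There are constants $\beta_0$ and $n_0$, depending only on $S$, for which all the results below hold on
$$\Theta=\{\beta>\beta_0,\ h>0\},$$
as $n\to\infty$ along the sequence $n=n_02^k$. For the triangular and square plaquette models, $n_0=1$.

Let $\Theta_\pm=\{\theta\in\Theta:\pm(a-b)\ge0\}$. The *critical curve* is $\mathscr C=\Theta_+\cap\Theta_-$. Its equation is $\sinh2\beta\sinh2h=1$, which we also write as $h=h_c(\beta)$. The other points of $\Theta$ are called *regular*. The normal vector $\nu=\nabla(a-b)$ has two positive coordinates. Let $\varphi=\lim F_N/N$ be the free energy.

**Theorem 1** (Phase diagram). *The function $\varphi$ is $C^2$ on $\Theta\setminus\mathscr C$. Its gradient and Hessian extend continuously to each of $\Theta_\pm$, as functions $\mu_\pm$ and $\Sigma_\pm$, and $\Sigma_\pm$ are positive definite. Across $\mathscr C$ the magnetization $\partial_h\varphi$ jumps from at most $\frac14$ to at least $\frac34$.*

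### 2.2. ML Estimates at Regular Points

Let $\hat\theta_N$ maximize the likelihood over $\mathbb R^2$. Let $\hat\beta_N$ and $\hat h_N$ maximize it over $\mathbb R$ when the other parameter is known. The proofs show that these estimates exist with probability tending to one.

**Theorem 2.** *If $\theta\in\Theta$ is regular and $\Sigma=\nabla^2\varphi(\theta)$, then*
$$
\sqrt N(\hat\theta_N-\theta)\Rightarrow N(0,\Sigma^{-1}),\quad
\sqrt N(\hat\beta_N-\beta)\Rightarrow N(0,1/\Sigma_{11}),\quad
\sqrt N(\hat h_N-h)\Rightarrow N(0,1/\Sigma_{22}).
$$

### 2.3. ML Estimates at Critical Points

Let $N^\pm(0,v)$ denote the law of $\pm|Z|$, where $Z\sim N(0,v)$.

**Theorem 3** (Marginal estimates). *If $\theta\in\mathscr C$, then*
$$
\sqrt N(\hat h_N-h)\Rightarrow\tfrac14N^-\big(0,1/(\Sigma_-)_{22}\big)+\tfrac14N^+\big(0,1/(\Sigma_+)_{22}\big)+\tfrac12\delta_0 .
$$
*The same holds for $\sqrt N(\hat\beta_N-\beta)$, with $(\Sigma_\pm)_{11}$ in place of $(\Sigma_\pm)_{22}$.*

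**Theorem 4** (Joint estimate). *Let $\theta\in\mathscr C$. Let $Q_\pm$ be the law of the projection of $N(0,\Sigma_\pm^{-1})$ onto the half-plane $\{\pm u\cdot\nu\ge0\}$, in the norm $(u^\top\Sigma_\pm u)^{1/2}$. Then*
$$\sqrt N(\hat\theta_N-\theta)\Rightarrow\tfrac12Q_++\tfrac12Q_-.$$
*In particular, the limit gives mass $\frac12$ to the tangent line $\{u\cdot\nu=0\}$.*

## 3. Proofs of the Main Results

Let $\mathcal G=\{M\ge N/2\}$. The following result is proved in the appendices.

**Theorem 5** (Fluctuations under perturbed parameters). *Let $\theta_N\to\theta$ in $\Theta_+$.*

1. *If $\theta$ is regular, then $\mathbb P_{\theta_N}(\mathcal G^c)=O(N^{-2})$. If all $\theta_N$ lie on $\mathscr C$, then $\mathbb P_{\theta_N}(\mathcal G)\to\frac12$.*
2. *If $\theta\in\mathscr C$, then $\mathbb P_{\theta'}(N/4<M<3N/4)\to0$ uniformly for $\theta'$ in a neighborhood of $\theta$ in $\Theta$.*
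3. *The quantities $N^{-1}\mathbb E_{\theta_N}(X\mid\mathcal G)$ and $N^{-1}\mathrm{Cov}_{\theta_N}(X\mid\mathcal G)$ converge to finite limits that depend only on $\theta$.*

We also use duality, which is recalled in Appendix C. If $\theta^*$ is obtained from $\theta$ by exchanging $a$ and $b$, then
$$F_N(\theta)=N\chi(\theta)-N\chi(\theta^*)+F_N(\theta^*),\qquad \chi(\theta)=h+\log(2\cosh\beta).\tag{3.1}$$
The map $\theta\mapsto\theta^*$ is smooth, fixes $\mathscr C$ pointwise, and sends $\Theta_-$ into $\Theta_+$.

### 3.1. Proof of Theorem 1

The probability of $\mathcal G$ increases with $h$. Raising $h$ by $t$ multiplies the odds of $\{M\ge3N/4\}$ against $\{M\le N/4\}$ by at least $e^{tN/2}$. Hence $\mathbb P(\mathcal G)\ge\frac12-o(1)$ locally uniformly on $\Theta_+$, and for $\theta_N\to\theta\in\mathscr C$,
$$
\mathbb P_{\theta_N}(\mathcal G)\to1\ \ (\text{resp. }0)\quad\text{if}\quad N(h_N-h_c(\beta_N))\to+\infty\ \ (\text{resp. }-\infty).\tag{3.2}
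$$

Put $F_N^+=F_N+\log\mathbb P(\mathcal G)$, so that $F_N^+/N\to\varphi$ on $\Theta_+$. The gradient and Hessian of $F_N^+$ are the conditional mean and covariance of $X$. Theorem 5(3) holds along every convergent sequence, so after division by $N$ they converge locally uniformly on $\Theta_+$. This proves the regularity on $\Theta_+$, and (3.1) transfers it to $\Theta_-$.

For positive definiteness, fix a unit vector $u$, and condition on the spins outside a well-separated set of $cN$ sites. The remaining spins are independent. The coefficient of such a spin in $u\cdot X$ is $u_1Y+u_2$, where $Y$ is a nonconstant local function. Each value of $Y$ has probability bounded below, so $\mathrm{Var}(u\cdot X)\ge cN$ locally uniformly in $\theta$.

The bounds on the jump follow from Theorem 5(2) and (3.4) below. $\square$

### 3.2. Proofs of Theorems 2, 3 and 4

The local log-likelihood
$$\mathcal L_N(u)=u\cdot X/\sqrt N-F_N(\theta+u/\sqrt N)+F_N(\theta)$$
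is concave. We use the following fact [19, Theorems 7.17 and 7.33]. Suppose concave functions converge on a dense set to an upper semicontinuous concave function that is finite on an open set and has a unique maximizer. Then their maxima and maximizers converge. By Skorokhod's theorem, this also applies to convergence in law.

At a regular point, $\nabla^2F_N/N$ converges locally uniformly, by Theorem 5 and (3.1). Thus the moment generating function of $(X-\mathbb EX)/\sqrt N$ converges to that of $Z\sim N(0,\Sigma)$, and $\mathcal L_N(u)\Rightarrow u\cdot Z-\frac12u^\top\Sigma u$. This gives Theorem 2.

Now let $\theta\in\mathscr C$. We claim that there are $\mu_N^\pm\to\mu_\pm(\theta)$ such that, whenever $u_N\to u$ and $\pm u\cdot\nu>0$,
$$
F_N(\theta+u_N/\sqrt N)-F_N(\theta)=\sqrt N\,u_N\cdot\mu_N^\pm+\tfrac12u^\top\Sigma_\pm u-\log2+o(1).\tag{3.3}
$$
For the plus sign, expand $F_N^+$ along the segment from $\theta$ to $\theta+u_N/\sqrt N$, which lies in $\Theta_+$. The probability of $\mathcal G$ tends to $\frac12$ at one end and, by (3.2), to $1$ at the other. For the minus sign, insert this expansion into (3.1) and expand $\theta^*$ and $\chi$ to second order.

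By (3.2) and (3.3), the Laplace transform of $(X-N\mu_N^\pm)/\sqrt N$, given $\mathcal G$ or $\mathcal G^c$ respectively, converges on an open half-plane to that of $Z_\pm\sim N(0,\Sigma_\pm)$. Exponential tilting then gives vague convergence, and hence weak convergence:
$$
\frac{X-N\mu_N^+}{\sqrt N}\,\Big|\,\mathcal G\Rightarrow Z_+,\qquad \frac{X-N\mu_N^-}{\sqrt N}\,\Big|\,\mathcal G^c\Rightarrow Z_-.\tag{3.4}
$$

The tangential derivatives of $\varphi$ from the two sides agree, and the magnetization jumps upwards. So $\mu_+-\mu_-$ is a positive multiple of $\nu$. Conditionally on $\mathcal G$ or $\mathcal G^c$ respectively, $\mathcal L_N$ therefore converges off the tangent line to
$$
\mathcal L_\pm(u)=\begin{cases}\log2+u\cdot Z_\pm-\frac12u^\top\Sigma_\pm u,&\pm u\cdot\nu\ge0,\\-\infty,&\text{otherwise.}\end{cases}\tag{3.5}
$$
Maximizing over $\mathbb R^2$ gives Theorem 4. Both coordinate axes are transversal to the tangent line, and maximizing along them gives Theorem 3. $\square$

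## 4. Constructing Confidence Intervals

Suppose one parameter is known, and let $\mathrm{LR}$ be twice the log-likelihood ratio between the ML estimate and the true value. Let $Z$ be standard normal, with quantiles $z_\alpha$. At regular points $\mathrm{LR}\Rightarrow Z^2$. On $\mathscr C$, (3.5) gives
$$\mathrm{LR}\Rightarrow2\log2+\max(Z,0)^2 .$$
This is Chernoff's law for a boundary parameter [3], shifted by $2\log2$, although $\theta$ is an interior point.

For $\alpha<\frac12$, the likelihood-ratio interval with cutoff
$$\max\{z_{1-\alpha/2}^2,\ z_{1-\alpha}^2+2\log2\}$$
thus has asymptotic coverage at least $1-\alpha$ at every fixed $\theta\in\Theta$. No smaller constant cutoff has this property. For $\alpha=0.05$ the cutoff is about $4.09$. The usual cutoff $3.84$ has coverage about $0.941$ on $\mathscr C$.

## Appendix A. An Operator Bound on the Line

From now on we identify sets with $\mathbb F_2$-valued functions and write $s=(-1)^\sigma$. We write $m(E)$ for the mean of $s$ over a set $E$. Let $y=\varepsilon/(1-\varepsilon)$, and let $\ell$ be an integer with $\frac12\le\varepsilon\ell\le2$. The parameter $\varepsilon$ is always taken small after all other constants have been fixed.

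Let $f\in\mathbb F_2[t]$ be a nonconstant divisor of $1+t^q$. It acts on finite sets $\sigma\subset\mathbb Z$ by $(f\sigma)_i=\sum_jf_j\sigma_{i-j}$. The coefficients $g_0=1,g_1,\dots$ of $1/f$ have period $q$, and we put $g_j=0$ for $j<0$. A *flip at $i$* adds the sequence $(g_{x-i})_x$ to $\sigma$. It changes $f\sigma$ only at $i$, fixes the spins before $i$, and reverses those at $i,i+q,i+2q,\dots$.

A *window* is an interval of at most $2q\ell$ integers. For a *full* window $J=[i_0,i_0+2q\ell)$, put
$$J'=\{i_0+qj:0\le j<\ell\},\qquad J''=J'+q\ell,\qquad \Pi_J=\varepsilon|\sigma\cap J'|\,\mathbf 1\{|m(J'')|\ge\gamma\}.$$
For other windows put $\Pi_J=0$. Let $\mathcal J$ be a finite family of disjoint windows with union $I$, and set
$$G(\sigma)=\exp\Big(-(2+\delta)\varepsilon|\sigma\cap I|+c\sum_J\Pi_J\Big).$$

Given $\rho>0$, let $j_0=\lceil\rho^{-5}\rceil$ and $w=q2^{j_0}$. Define
$$
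s^-_{i,j}=2^{-j}\sum_{t=1}^{2^j}s_{i-tq},\quad s^+_{i,j}=2^{-j}\sum_{t=0}^{2^j-1}s_{i+tq},\quad
\lambda_i=\frac1{j_0}\sum_{j=0}^{j_0-1}|s^-_{i,j}|,\quad u_i=\frac1{j_0}\sum_{j=0}^{j_0-1}|s^+_{i,j}-s^-_{i,j}| .
$$
A site $i\in J$ is *interior* if $[i-w,i+w]\subset J$. Let $U=U(\sigma)$ be the set of interior sites with $\lambda_i<\rho$. These are the sites preceded by a disordered stretch.

A point of a set $\eta\subset I$ is *ordinary* if it lies in $U$. It is *lonely* if no point of $\sigma$ and no other point of $\eta$ lies within distance $\rho/\varepsilon$ of it. Otherwise it is *stray*. Put $\mathrm{ex}=\#\text{stray}-\frac12\#\text{lonely}$. For $\kappa\ge1$, define a matrix indexed by finite sets:
$$T(\xi,\sigma)=G(\sigma)\,y^{|\eta|}\kappa^{\mathrm{ex}}\,\mathbf 1\{\eta\subset I\},\qquad\eta=f\sigma+\xi .$$

**Lemma A.1.** *For $\gamma\in(0,\frac14]$ there is $c=c(\gamma)>0$ with the following property. Given $\delta\in(0,1)$ and $\kappa\ge1$, take $\rho$ and then $\varepsilon$ small enough. Then the $\ell^2$ operator norm of $T$ satisfies these bounds.*

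*(a) If $\kappa=1$, then $\|T\|\le e^{\delta|\mathcal J|}$.*

*(b) Suppose that $\mathcal J$ is part of a partition of $\mathbb Z$ into full windows, and restrict $T$ to $\sigma\subset I$. Then $\|T\|\le e^{(\delta+C/\kappa)\varepsilon|\mathcal J|}$, where $C$ depends only on $q$.*

*(c) Let $\mathcal Z$ be a residue class modulo $q$. Let $Y_i=\pm\prod_{j\in E_0}s_{i+j}$, with arbitrary signs, where the fixed finite set $E_0$ meets each residue class in an even number of points and $\sum_{j\in E_0}g_j=1$. Then (a) also holds with $G$ replaced by*
$$\exp\Big(-2\varepsilon|\sigma\cap I\setminus\mathcal Z|-\varepsilon\sum_{i\in I\cap\mathcal Z}2^{-Y_i}\Big).$$

*Proof.* **Step 1: squaring.** Put $E=\sigma+\sigma'$ and $\mathcal F=fE$, so that $\sigma'$ is obtained from $\sigma$ by flips at the points of $\mathcal F$. The entry $T^*T(\sigma,\sigma')$ is a sum over $\eta,\eta'\subset I$ with $\eta+\eta'=\mathcal F$.

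First sum over the common points of $\eta$ and $\eta'$. For $\kappa=1$ this gives at most $(1+y^2)^{|I|}$. In case (b) there are three kinds of common points.

- A point that is lonely in both copies has weight $y^2/\kappa$.
- Points within $\rho/\varepsilon$ of $\sigma\cup\sigma'\cup\mathcal F$ contribute at most $\exp(C\kappa^2\rho\varepsilon(|\sigma|+|\sigma'|+|\mathcal F|))$.
- Each remaining point lies in a chain of two or more common points with gaps at most $\rho/\varepsilon$. These chains contribute at most $\exp(C\kappa^4\varepsilon^3|I|)$.

Hence, with $G_1=Ge^{\delta\varepsilon|\sigma\cap I|/4}$,
$$T^*T(\sigma,\sigma')\le e^{C\varepsilon|\mathcal J|/\kappa}\,G_1(\sigma)G_1(\sigma')\,\mathbf 1\{\mathcal F\subset I\}\prod_{i\in\mathcal F}r_i .$$
Here $r_i=2\varepsilon(1+\delta/20)$ on $U(\sigma)\cap U(\sigma')$, and $r_i=3\kappa\varepsilon$ elsewhere.

**Step 2: Schur weights.** The norm of a symmetric nonnegative matrix is at most its largest row sum after its entries are multiplied by weights satisfying $t(\sigma,\sigma')t(\sigma',\sigma)\ge1$. We take
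$$t=\frac{G_1(\sigma)}{G_1(\sigma')}\prod_Jt_J^1t_J^2t_J^3 .$$
To define the three factors, fix $J$ and let $k=|\sigma\cap J|$.

Call a flip *isolated* if it is interior and no other flip lies within distance $w$. For interior $i$, set $\tau_i=1$ on $U$. Off $U$, set $\tau_i=\rho$ if $u_i<\rho$, and $\tau_i=1/\rho$ otherwise. At other sites set $\tau_i=1$. Let $t_J^1$ be the product of $\tau_i(\sigma)$ over the isolated flips in $J$.

Consider an isolated flip at $i$. Earlier flips multiply all $s^\pm_{i,j}$ by a common sign, and the flip at $i$ reverses only the $s^+_{i,j}$. So $\lambda_i(\sigma')=\lambda_i(\sigma)$ and $u_i(\sigma)+u_i(\sigma')\ge2\lambda_i$. This gives $\tau_i(\sigma)\tau_i(\sigma')\ge1$.

Large weights are rare. Apply the parallelogram identity to the moving averages of $\sigma\cap J$ and telescope over $j$. This gives $\sum_{i,j}(s^+_{i,j}-s^-_{i,j})^2\le16k$, where $i$ ranges over the interior sites. Therefore
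$$\#\{i\in J:\tau_i=1/\rho\}\le16\rho^3k.\tag{A.1}$$

Next, call the points of $f\sigma$ *walls*. Let $d$ and $d'$ count the walls of $\sigma$ and $\sigma'$ in $J$, so that $d\le C(k+1)$. Put $x(d)=\min\{1,\sqrt{\varepsilon(d+1)/\rho}\}$ and
$$t_J^2=x(d\wedge d')^{\max\{-2,\,\min\{2,\,d'-d\}\}}.$$

Finally, for full $J$, let $J^\sharp$ be its second half with the first $w$ sites removed. If $J^\sharp$ contains no flip, put $t_J^3=\exp(-\varepsilon\sum_{i\in E\cap J^\sharp}s_i)$. In all other cases put $t_J^3=1$. Exchanging $\sigma$ and $\sigma'$ inverts both $t_J^2$ and $t_J^3$.

For fixed $\sigma$, define the *factor* of $J$ to be
$$e^{-(4+\delta)\varepsilon k+2c\Pi_J}\;t_J^1t_J^2t_J^3\prod_{i\in\mathcal F\cap J}r_i .$$
It depends only on $\mathcal F\cap J$ and on the *incoming pattern*, the $q$-periodic sequence produced by the earlier flips. The row sum is at most
$$e^{C\varepsilon|\mathcal J|/\kappa-\delta\varepsilon|\sigma\cap I|/2}\sum_{\mathcal F}\prod_J(\text{factor of }J).\tag{A.2}$$

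Call a set of $j$ flips in $J$ *tame* if all of them are isolated and lie in $U$, and $t_J^2\le(1+\delta/20)^j$.

**Step 3: for every incoming pattern, the tame factors sum to at most $1$.** Let $n^-$ be the sum over residue classes of the negative part of $\sum s_i$, taken over the sites of the class in $J^\sharp$. Let $J^\flat$ be the part of the class of $i_0$ in $J\setminus J^\sharp$. For windows that are not full, omit these terms.

We always have $t_J^3\le e^{\varepsilon n^-}$. If $m(J'')\ge\gamma$, we gain a further factor $e^{-\gamma/4}$ when all flips lie in $J^\flat$ and their number has the parity that reverses $J''\cap J^\sharp$. For independent flips on $U\cap J$ with odds $2\varepsilon(1+\delta/8)$, this event has probability at least a constant times $\varepsilon|U\cap J^\flat|$. So for some $c_1=c_1(\gamma)\in(0,1)$, the logarithm of the tame sum is at most
$$
-(4+\delta)\varepsilon k+2c\Pi_J+2\varepsilon(1+\tfrac\delta8)|U\cap J|+\varepsilon n^--c_1\varepsilon|U\cap J^\flat|\mathbf 1\{m(J'')\ge\gamma\}.\tag{A.3}
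$$

Let $v_i=j_0^{-1}\sum_j(1-s^-_{i,j})$, computed from $\sigma\cap J$. This spreads mass $2$ from each minus spin over later sites of its class within distance $w$. Moreover $v_i\ge1-\rho$ on $U\cap J$. Thus
$$\Delta:=\frac{2k}{1-\rho}-|U\cap J|=\sum_i\Big(\frac{v_i}{1-\rho}-\mathbf 1_{U\cap J}(i)\Big)$$
has nonnegative terms. Keeping only some of them gives
$$\Delta\ge2|\sigma\cap J'|-|U\cap J^\flat|,\qquad\Delta\ge n^--Cw .$$
If $n^->0$ then $k\ge\ell/3$, so in all cases $n^-\le\Delta+\rho k$. Hence (A.3) is at most
$$2c\Pi_J-\varepsilon\Delta-c_1\varepsilon|U\cap J^\flat|\mathbf 1\{m(J'')\ge\gamma\}.$$
This is nonpositive for $c=\min\{c_1,\gamma/4\}$. Use the first bound on $\Delta$ when $m(J'')\ge\gamma$, and the second when $m(J'')\le-\gamma$.

**Step 4: the other sets.** Put $z=\varepsilon(k+1)\le C$. We claim that
$$
\sum_{\text{not tame}}\text{factor}\le C_\kappa\sqrt{\rho z},\qquad \sum_{\text{not tame},\ j\ge2}\text{factor}\le C_\kappa\sqrt\rho\,z.\tag{A.4}
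$$

Write $x=x(d)$, so that $x\le C\sqrt{z/\rho}$. If $x=1$, then $d$ is large and $t_J^2\le(d+1)/(d\wedge d'+1)\le(1+\delta/20)^j$. In this case call all flips *free*. If $x<1$, call a flip free when it is not at a wall. In both cases, a set with $j_+$ free flips and $j_-$ others has
$$t_J^2\le(j+1)\,x^{\min(j_+,2)-j_-}.$$
We may therefore attach $1/x$ to each non-free flip, and $x$ to any two free flips. Summing over the position of one flip, and using (A.1), gives the following totals.

- An isolated free flip in $U$ has total weight at most $C\kappa z$.
- An isolated free flip outside $U$ has total weight at most $C\kappa\rho$. With a factor $x$ attached, this is at most $C\kappa\sqrt{\rho z}$.
- A non-free flip has total weight at most $(3\kappa\varepsilon/x)\sum_{\text{walls}}(\tau_i\vee1)$. By Cauchy–Schwarz this is at most $C\kappa\sqrt{\rho z}$.

Suppose first that all free flips are isolated. A set that is not tame then contains a flip of the second or third kind, which contributes $C\kappa\sqrt{\rho z}$. A second flip, if present, contributes $C\kappa\sqrt z$. The rest contribute at most $(C\kappa)^{j-2}/(j-2)!$.

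If some free flip is not isolated, bound every $\tau_i$ by $1/\rho$. The first two flips contribute $C_{\kappa,\rho}\sqrt z$ each. Confining a free flip to within $w$ of another flip or of an end of $J$ gains a factor $Cj\varepsilon w$. These terms are negligible for small $\varepsilon$, which proves (A.4).

**Step 5: conclusion.** By Steps 3 and 4, the factors of each window sum to at most $1+C_\kappa\sqrt\rho$. With (A.2), this proves (a).

For (b), define for every cell $J$ of the partition
$$\psi_J=\min\Big\{1,\ C_0\max_{J_1\in\mathcal J}e^{-|J-J_1|/8}\sqrt{z_{J_1}}\Big\},$$
where $C_0$ is a large constant and distances are counted in cells. Give a pattern entering $J$ the value $1$ if it is zero, and the value $\psi_J$ otherwise. We claim that
$$\sum_{\mathcal F\cap J}\text{factor}\times\text{outgoing value}\le(1+C_\kappa\sqrt\rho\,\psi_J^2)\times\text{incoming value}.$$

If the incoming pattern is zero, a single flip makes the outgoing pattern nonzero. Since $\sqrt z\le C\psi_J$, the claim follows from Step 3 and (A.4). The same two bounds suffice if $\psi_J=1$.

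In the remaining case the incoming pattern is nonzero and $\sqrt z\le\psi_J/C_0$. The pattern reverses a whole class of mostly plus spins, so the empty set has factor at most $e^{-1/4}$. The nonempty sets contribute at most $Cz+C_\kappa\sqrt{\rho z}$. The left side is thus at most $(e^{-1/8}+C/C_0)\psi_J\le\psi_J$, as claimed.

Since $E\subset I$, the pattern vanishes before and after each run of consecutive windows. Also $\sum_{J\in\mathcal J}\psi_J^2\le C\varepsilon(|\sigma|+|\mathcal J|)$. Iterating the claim in (A.2) proves (b).

For (c), an isolated flip at $i$ gives $Y_i(\sigma')=-Y_i(\sigma)$. Omit $t^2$ and $t^3$, and use $\tau_i=2^{-Y_i}$ on $\mathcal Z$. By (A.1) and the properties of $v$,
$$\sum_{J\setminus\mathcal Z}\tau_i\le2|\sigma\cap J\setminus\mathcal Z|+C\rho\ell .$$
Sets with a non-isolated flip contribute $O_\rho(\varepsilon w)$ per window. The row sum is therefore at most $e^{C\rho|\mathcal J|}$. $\square$

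## Appendix B. Partition Function Bounds in the Plane

Put $(A\sigma)_z=\sum_{u\in S}\sigma_{z+u}\in\mathbb F_2$, and call $z+S$ the plaquette $z$. Let $r$ be the diameter of $S$. A *cluster* of a set is a connected component, where sites at distance at most $r$ are adjacent.

Choose two non-parallel edges of the convex hull of $S$, with primitive directions $e_1,e_2$. Reading $S$ along either edge, in either orientation, gives a nonconstant polynomial with constant term $1$. Choose $q$ so that these polynomials divide $1+t^q$. Let $\Gamma$ be the lattice generated by $v_1=qe_1$ and $v_2=qe_2$, and let $n_0$ be its index.

Write each site as $x_0+j_1v_1+j_2v_2$, with $x_0$ in a fixed set of coset representatives. An *$L$-block* restricts each $j_i$ to an interval $[Lk_i,Lk_i+L)$. A *strand* consists of $\ell$ sites of one coset, with one coordinate fixed and the other in an interval $[\ell k,\ell k+\ell)$. Define
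$$\Pi_\gamma(\sigma;\Lambda)=\sum\varepsilon|\sigma\cap J'|\,\mathbf 1\{|m(J'')|\ge\gamma\},$$
where the sum is over ordered pairs of consecutive collinear strands $J',J''\subset\Lambda$. Let $W^\circ$ be the set of sites of $W$ at distance more than a suitable constant from $W^c$.

**Proposition B.1.** *For $\gamma\in(0,\frac14]$ there is $c>0$ such that the following hold for every $\delta>0$, all small $\varepsilon$, and all finite $W,\zeta\subset\mathbb Z^2$. The sums are over finite $\sigma$, and $\eta=A\sigma+\zeta$.*

*(a) We have*
$$\sum_{\eta\subset W}y^{|\eta|}e^{-2\varepsilon|\sigma\cap W|+c\Pi_\gamma(\sigma;W^\circ)}\le e^{\delta(\varepsilon|W|+|\partial W|)}.$$

*(b) If $W$ is a union of $\ell$-blocks and $\zeta$ lies within distance $r$ of $W$, then*
$$\sum_{\sigma\subset W}y^{|\eta|}e^{-(2+\delta)\varepsilon|\sigma|+c\Pi_\gamma(\sigma;W)}\le e^{\delta\varepsilon^2|W|}.$$

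*(c) Let $\mathcal O$ be a nonempty proper union of cosets of $\Gamma$. There are a coset $Q$ outside $\mathcal O$ and local products of spins $Y_x$, $x\in Q$, with two properties. First, $Y_x=1$ whenever $A\sigma$ and $\sigma\cap\mathcal O$ vanish within distance $C$ of $x$. Second,*
$$\sum_{\eta\subset W}y^{|\eta|}\exp\Big(-2\varepsilon|\sigma\cap W\setminus Q|-\varepsilon\sum_{x\in W\cap Q}2^{-Y_x}\Big)\le e^{\delta(\varepsilon|W|+|\partial W|)}.$$

*Proof.* By Hölder's inequality it suffices to treat the pairs of strands with a fixed direction, orientation, coset and parity of position. These pairs correspond to full windows in periodic partitions of the lines parallel to one edge $e$.

Number these lines so that the edge is the top line of $S$. Index each plaquette by the last site of its top line. Since $S$ is not collinear, it occupies lines $-j_1,\dots,0$ with $j_1\ge1$. On line $j$,
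$$\eta=f\sigma^{(j)}+f_{\rm bot}\sigma^{(j-j_1)}+\xi_0 .$$
Here $f_{\rm bot}$ is a nonzero Laurent polynomial, and $\xi_0$ depends only on $\zeta$ and the intermediate lines.

Restrict $\sigma$ to a large box. Each sum is then a matrix element, between empty configurations, of a product of transfer matrices on $j_1$ consecutive lines. Each transfer matrix is a direct sum over the intermediate lines. Multiplication by $f_{\rm bot}$ is injective on finite sets, so each summand is a submatrix of a matrix $T$ from Appendix A. The sum is therefore at most the product of the norms.

For (a), intersect the windows with the re-indexed set $W$. This leaves at most $C(\varepsilon|W|+|\partial W|)$ windows, and re-indexing changes the field term by $O(\varepsilon|\partial W|)$. Now apply Lemma A.1(a).

For (b), use all windows within distance $2r$ of $W$. Lemma A.1(b) gives the required bound with the additional weight $\kappa^{\mathrm{ex}}$ and with $\delta+C/\kappa$ on the right, where $\mathrm{ex}$ is summed over lines. To remove this weight we show that, for some $C_\rho$,
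$$\sum_{\sigma\subset W}y^{|\eta|}\varepsilon^{\mathrm{ex}}e^{-C_\rho\varepsilon|\sigma|}\le e^{C\varepsilon^2|W|}.\tag{B.1}$$

Fix the set of stray points. Each has weight $y\varepsilon$, so summing over this set gives the right side of (B.1). Generate the rest of $\eta$, and hence $\sigma$, site by site. Membership in $U$ is determined by the past, and at sites of $U$ we place a point with odds $2y$.

Call a site a *candidate* if placing a point there, and none in the next $\rho/\varepsilon$ sites, would create a lonely point and be consistent with the stray set. This is determined by the past and the stray set. At each candidate toss a fair coin.

A rejected candidate carries a minus spin. Within the next $\rho/\varepsilon$ sites there is then an ordinary point, or there are at least $\rho/(2q\varepsilon)$ minus spins. These stretches are disjoint for different rejected candidates. Since $|U|\le3|\sigma|$, the procedure produces $\sigma$ with probability at least
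$$2^{-\#\text{lonely}}\,y^{\#\text{ordinary}}\,e^{-C_\rho\varepsilon|\sigma|}.$$
A lonely point has weight $y\varepsilon^{-1/2}\le\frac12$ in (B.1), so (B.1) follows.

Apply Hölder's inequality to the two bounds with weights $1-t$ and $t$, where $\kappa^{1-t}\varepsilon^t=1$. The powers with exponent $\mathrm{ex}$ cancel, and $t\to0$ as $\varepsilon\to0$. Taking $\kappa$ large proves (b).

For (c), we construct $Y$ so that Lemma A.1(c) applies, with signs determined by the intermediate lines.

Suppose first that $x\notin\mathcal O$ and $x+je\in\mathcal O$ for some $x$ and some $0\le j<q$ with $g_j=1$. Take $Q=x+\Gamma$, and let $Y_x=s_{x+je}s_{x+(j-q)e}$, translated along $Q$.

Otherwise $\mathcal O$ is invariant under the group generated by $\{je:g_j=1\}$, because $\mathbb Z^2/\Gamma$ is finite. If $1/f$ is a series in $t^k$, so is $f$. Hence the top line of a plaquette indexed by a point of $\mathcal O$ lies in $\mathcal O$. Since $S$ generates $\mathbb Z^2$, some such plaquette has a nonempty set $S'$ of sites outside $\mathcal O$. Let $x$ be the last site in the highest line of $S'$, and take
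$$Q=x+\Gamma,\qquad Y_x=\prod_{x'\in S'}s_{x'}s_{x'-qe}.$$
The set $S'$ misses the top line, so it spans at most $j_1$ lines. Thus $Y_x$ involves only the line of $x$ and intermediate lines. In both cases the conditions on $E_0$ and the first property hold. $\square$

## Appendix C. Defective Blocks

### C.1. The random-cluster representation

Let $\omega=(P,D)$, where under $\pi$ the sets $P,D\subset\mathbb T$ are independent Bernoulli sets of densities $a$ and $b$. Define the vector spaces
$$K=\{\sigma:\sigma\cap P=\emptyset,\ A\sigma\subset D\},\qquad K^*=\{\sigma^*:\sigma^*\cap D=\emptyset,\ A^\top\sigma^*\subset P\}.$$
By rank–nullity, $\Psi(P,D):=2^{-|D|}|K|=2^{-|P|}|K^*|$. Summing over $\omega$ for fixed $\sigma$ gives
$$Z:=\mathbb E_\pi\Psi=(1-b/2)^N\sum_\sigma e^{-2h|\sigma|-2\beta|A\sigma|}=e^{F_N-N\chi}.$$
Since $\Psi(P,D)=\Psi(-D,-P)$, we obtain (3.1).

Under $\phi=\pi\Psi/Z$, a uniform element $\sigma$ of $K$ has law $\mathbb P_\theta$. A uniform element $\sigma^*$ of $K^*$ has the reflected law $\mathbb P_{\theta^*}$. Given $\sigma$, the set $P$ is Bernoulli$(a)$ on the plus sites. Rank is submodular, so by Holley's inequality [10], raising $a$ stochastically enlarges $P$ and shrinks $D$.

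We will repeatedly use the following observation.

**Dropping constraints.** If the constraints of $t$ plaquettes are deleted, every $|K|$ is multiplied by a number in $[1,2^t]$. The probability of any event for $(\sigma,\omega)$ is therefore at most $2^t$ times its probability after the deletion.

**Lemma C.1.** *Let $\mathbb T=V^+\sqcup W\sqcup V^-$, where $V^+$ and $V^-$ are at distance more than $2r$. Put*
$$\Psi_W=\Psi\big((P\cap W)\cup V^+,\,(D\cap W)\cup V^-\big).$$
*Let $\partial^\pm$ be the set of sites within distance $r$ of both $V^\pm$ and its complement. Let $k^+=|\partial^+\cap\operatorname{supp}K|$. Let $k^-=|\partial^-\cap\operatorname{supp}K^*|$, with $K^*$ evaluated at $(P\cup V^+,D\setminus V^+)$. Then for every event $\mathcal B$ determined by $\omega\cap W$,*
$$\phi(\mathcal B,\ k^++k^-\le k)\le2^kZ^{-|W|/N}\,\mathbb E_\pi[\Psi_W;\mathcal B].$$

*Proof.* Requiring $\sigma$ to vanish on $\partial^+$ removes at most $k^+$ dimensions from $K$. Such a $\sigma$ splits into its parts inside and outside $V^+$, so
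$$\Psi(P,D)\le2^{k^+}\Psi\big(P\cup(V^+)^c,D\cap V^+\big)\,\Psi\big(P\cup V^+,D\setminus V^+\big).$$
Apply the dual inequality, with $V^-$, to the last factor. This leaves three factors that are independent under $\pi$, one of which is $\Psi_W$. It suffices to bound the means of the other two by $Z^{|V^\pm|/N}$.

Let $\Phi(V)=\log\sum_{\sigma\subset V}e^{-2h|\sigma|-2\beta|A\sigma|}$. The second Griffiths inequality [13] says that correlations increase with the couplings and fields. It implies that $\Phi(V\cup\{x\})-\Phi(V)$ increases with $V\not\ni x$. Order the sites, and let $\delta_x$ be this increment when $V$ consists of all sites before $x$. Then $\Phi(V)\le\sum_{x\in V}\delta_x$. Averaging over translates of $V$ gives $\Phi(V)\le|V|\Phi(\mathbb T)/N$.

The mean of the factor for $V^+$ is thus at most $(1-b/2)^{|V^+|}e^{\Phi(V^+)}\le Z^{|V^+|/N}$. Duality handles $V^-$. $\square$

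### C.2. Types of blocks

Until Proposition C.4, take $a=b=2\varepsilon$. We choose a small $\alpha$, then a large $R$, then a small $\delta$, and finally $\varepsilon$. Both $\ell$ and $R$ are powers of two, with $\frac23\le\varepsilon\ell\le\frac43$. A *block* now means an $L$-block with $L=R\ell$. Two blocks are adjacent if both of their indices differ by at most one. Let $\tilde B$ and $\hat B$ be the $3\times3$ and $5\times5$ squares of blocks centered at $B$.

For a square $\Lambda$ of blocks, define $K_\Lambda$ and $K_\Lambda^*$ using only the variables and constraints contained in $\Lambda$. The *free measure* on $\Lambda$ is proportional to $\pi(\omega)2^{-|D|}\mathbf 1\{\sigma\in K_\Lambda\}$, and its dual is defined in the same way.

Put $\vartheta=C_1\alpha^2$, with $C_1$ a large constant. A block $B$ has *type $+$* if
$$|P\cap B|\ge(2-\vartheta)\varepsilon|B|,\qquad|D\cap B|\le(1+\vartheta)\varepsilon|B|,\qquad|\operatorname{supp}K_B|\le4\vartheta|B|.$$
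It has *type $-$* if the same holds with $P$ and $D$ exchanged and with $K_B^*$ in place of $K_B$. It is *defective* unless all nine blocks of $\tilde B$ have one common type.

An event in a square $\Lambda\subset\hat B$ is *negligible* if its free (or dual free) probability is at most $e^{(C-cR)L}$ for small $\varepsilon$. Here $c,C>0$ may depend on $\alpha$ but not on $R$. Note that $\varepsilon L^2$ has order $RL$.

**Lemma C.2.** *If $B$ is defective, then $\Pi_{1/4}(\sigma;\tilde B)>\alpha L$, or one of a bounded number of negligible events occurs.*

*Proof.* Put $\gamma=\alpha^2$. The free partition function on $\Lambda$ is at least $(1-\varepsilon)^{|\Lambda|}$. Proposition B.1 applies to the free measure at cost $e^{CL}$, by summing over the values of $A\sigma$ along the boundary. In particular, that partition function is at most $(1-\varepsilon)^{|\Lambda|}e^{\delta RL+CL}$. We show that each of the following statements fails only on negligible events.

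(i) $\Pi_\gamma(\sigma;\tilde B)\le\gamma^2RL$. This follows from Proposition B.1(a) on $\hat B$.

(ii) $\sum_{x\in E}s_x\ge-\gamma L^2$ for every $E$ in a prescribed family of $e^{CL}$ subsets of $\tilde B$. Indeed, removing the field on $E$ lowers the partition function by the first Griffiths inequality, so $\mathbb Ee^{-h\sum_Es_x}\le1$. Our family consists of the blocks, their complements in $\tilde B$, and, within each coset, the intersections of a union of rows with a union of columns.

(iii) In each block $B'\subset\tilde B$, the counts $|P\cap B'|$ and $|P\cap B'|+|D\cap B'|$ are within $\gamma\varepsilon|B'|$ of $(1+m(B'))\varepsilon|B'|$ and $3\varepsilon|B'|$ respectively. The first count is binomial given $\sigma$. For the second, compare the free partition functions at $\varepsilon$ and at approximately $t\varepsilon$, with $t$ near $1$. This gives
$$\mathbb Et^{|P|+|D|}\le\exp\big(3(t-1)\varepsilon|B'|+2\delta RL+CL\big),$$
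and Chernoff's bound applies.

(iv) If $|P\cap B'|\ge(2-\vartheta)\varepsilon|B'|$, then $|\operatorname{supp}K_{B'}|\le4\vartheta|B'|$, and the dual statement holds. A uniform element of a binary vector space occupies at least a quarter of the support of that space with probability at least $\frac13$. If $|\sigma|\ge\vartheta|B'|$, the conditional mean of $|P\cap B'|$ is at most $(2-2\vartheta)\varepsilon|B'|$. So the binomial bound applies.

(v) For a small constant $c_*=c_*(S)$, the following does not occur: $|D\cap\tilde B|\le4\varepsilon|\tilde B|$, and the mean spin in $\tilde B$ is within $c_*$ of $1$ on each coset of a nonempty proper union $\mathcal O$, and within $c_*$ of $0$ on the others. On this event $A\sigma$ is sparse, so almost all $Y_x$ from Proposition B.1(c) equal $1$. The true field cost on $Q$ is about $\varepsilon$ per site, whereas that proposition requires only about $\varepsilon/2$. The event is therefore negligible.

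Now assume (i)–(v) and $\Pi_{1/4}(\sigma;\tilde B)\le\alpha L$. Two consecutive strands contribute at least $\gamma/4$ to $\Pi_\gamma$, unless both means exceed $1-\gamma$ or both have absolute value less than $\gamma$. The same holds with $\frac14$ in place of $\gamma$.

Work in one coset of $\tilde B$, with normalized counting measure. In direction $k\in\{1,2\}$, let $O_k$ be the union of the lines on which all strand means exceed $\frac34$. Let $Z_k$ be the union of those on which all have absolute value less than $\frac14$. Then $|O_k|+|Z_k|\ge1-C\alpha$. By (i),
$$\int_{O_k}(1-s)\le C\gamma,\qquad\Big|\int_{Z_k}s\Big|\le C\gamma .$$
Apply (ii) to $Z_1\setminus O_2$ and $Z_2\setminus O_1$. This gives $|Z_1||O_2|+|Z_2||O_1|\le C\gamma$. Consequently both $O_k$, or both $Z_k$, have measure at least $1-C\alpha$.

In the first case $|O_1^c\cap O_2^c|\le C\alpha^2$, so $\int s\ge1-C\alpha^2$. In the second case, inclusion–exclusion and (ii) for $Z_1\cap Z_2$ give $|\int s|\le C\alpha^2$.

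By (v), all cosets fall in the same case. Using (ii) once more, the nine block means are all within $C\alpha^2$ of $1$, or all within $C\alpha^2$ of $0$. By (iii) and (iv), the nine blocks have a common type. $\square$

### C.3. The Peierls estimate

**Lemma C.3.** *In Lemma C.1, let $W$ be a translate of a union of blocks. Suppose it contains $\hat B$ for every $B$ in a set $\mathcal D$. For large $n$,*
$$\mathbb E_\pi[\Psi_W;\text{all blocks of }\mathcal D\text{ are defective}]\le(1-\varepsilon)^{|W|}e^{\delta\varepsilon|W|-c\alpha L|\mathcal D|},$$
*where $c$ depends only on $S$.*

*Proof.* We first prove the bound with an extra factor $e^{C_\varepsilon n}$. Cut the torus open along two coordinate lines, and sum over the values of $A\sigma$ on the cut. The weight $2^{-|V^-|}$ averages over the values of $A\sigma$ on $V^-$. Proposition B.1(a) then bounds the total mass by
$$(1-\varepsilon)^{|W|}e^{\delta\varepsilon|W|+C_\varepsilon n}.$$
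The same bound holds with a factor $e^{c\Pi_{1/4}}$ inserted, where the reward is counted in $W^\circ$ and away from the cut.

By Lemma C.2, a fixed fraction of $\mathcal D$ has disjoint squares $\hat B$ and fails for the same reason. There are at most $C^{|\mathcal D|}$ choices of this subfamily and reason. If the reason is $\Pi_{1/4}>\alpha L$, use the inserted factor. Otherwise drop the constraints along the boundaries of the relevant squares, in the dual representation if necessary. The squares become independent and free, at cost $e^{CL}$ each. For large $R$, each negligible event then contributes at most $e^{-L}$.

To remove the extra factor, choose the cut by averaging. We can arrange that $t\le C|W|/n$ plaquettes meeting $W$ cross it, and that at most half of the squares $\tilde B$, $B\in\mathcal D$, are cut. Discard those blocks. Plaquettes that do not meet $W$ impose no constraint, because $V^+$ and $V^-$ are separated.

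Lift the sets and the event to the torus of side $kn$. After the lifts of these $t$ constraints are dropped, the weight factors into $k^2$ copies. So if $E$ is the expectation to be bounded, the lifted expectation is at least $(2^{-t}E)^{k^2}$. Apply the first bound on the larger torus and let $k\to\infty$. Since $t\le\delta\varepsilon|W|$ for large $n$, the lemma follows. $\square$

**Proposition C.4.** *There is $c_2>0$ such that, if $|a-2\varepsilon|,|b-2\varepsilon|\le\varepsilon^4$ and $n$ is large, then every set $\mathcal A$ of blocks satisfies*
$$\phi(\text{all blocks of }\mathcal A\text{ are defective})\le e^{-c_2L|\mathcal A|}.$$

*Proof.* Consider the connected components $\mathcal K$ of the $4$-neighborhood of the defective blocks. Call a component *large* if its lift to the plane has diameter at least $\sqrt n$, in block units.

Let $\iota\in\mathbb F_2$ be the indicator of type $-$. It changes only across edges whose two ends are defective. For a small $\mathcal K$, the changes inside $\mathcal K$ sum to zero around every triangle of adjacent blocks. They are therefore the gradient of a function $\iota_{\mathcal K}$ that vanishes outside the bounding box of $\mathcal K$. This function is constant on each other component together with its neighbors, and is zero on the large components.

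Select the large components and those meeting $\mathcal A$. Then repeatedly add every $\mathcal K$ for which $\iota_{\mathcal K}$ is nonzero on a selected component. By induction, the bounding box of each selected small component meets $\mathcal A$. Let $\mathcal W$ be the union of the selected components, and let $\mathcal D$ be its set of defective blocks.

Add to $\iota$ the functions $\iota_{\mathcal K}$ of all unselected components. The result changes only within $\mathcal D$, and agrees with $\iota$ on $\mathcal W$ and its neighbors. It divides the complement of $\mathcal W$ into sets $\mathcal V^+$ and $\mathcal V^-$. These are separated, and every block within distance one of both $\mathcal V^\pm$ and its complement has type $\pm$.

Translate this partition by $j(v_1+v_2)$, with $0\le j<L/2$, to obtain $V^+,W,V^-$. Then $\partial^\pm$ lies in blocks of type $\pm$. Each site belongs to $\partial^\pm$ for a bounded number of $j$. By the support condition in the definition of type, some $j$ satisfies
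$$k^++k^-\le C\alpha^2L|\mathcal W|.$$

Apply Lemmas C.1 and C.3, together with $Z\ge(1-b/2)^N$. The perturbation of $a$ and $b$ costs $e^{C\varepsilon^3|W|}$. We have $|\mathcal W|\le81|\mathcal D|$, and there are at most $LC^{|\mathcal W|}$ choices of $\mathcal D$, the labels and $j$. Thus a given nonempty $\mathcal W$ occurs with probability at most
$$LC^{|\mathcal W|}\exp\big((C\alpha^2+C\delta R-c\alpha)L|\mathcal W|\big)\le e^{-4c_2L|\mathcal W|}.$$

There are at most $C^k$ connected sets of size $k$ whose bounding box contains a given block. The total weight of the large connected sets tends to zero. Hence $\sum_{\mathcal W}e^{-2c_2L|\mathcal W|}\le2^{|\mathcal A|+1}$. On the event in question $|\mathcal W|\ge|\mathcal A|$, and the proposition follows. $\square$

## Appendix D. Proof of Theorem 5

### D.1. Thin clusters in the ordered phase

Blocks of type $+$ could still contain long thin clusters of minus spins. Proposition B.1(b) rules these out.

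Keep $\alpha$ and $R$ fixed, and let $a,b$ be as in Proposition C.4. A *superblock* is an $L_2$-block, where $L_2=R_2L$ and $R_2$ is a large power of two, chosen before $\varepsilon$. Fix $c_0>0$ so that a path with steps of length at most $r$, leading from a superblock out of its $3\times3$ neighborhood, has at least $18c_0L_2$ sites in that neighborhood.

A superblock is *loaded* if all its blocks have type $+$ and it contains at least $c_0L_2$ sites of $\operatorname{supp}K$. It is *marked* if it is loaded or contains a defective block.

**Lemma D.1.** *Given $\delta_1>0$, for large $R_2$, small $\varepsilon$ and large $n$, every set $\mathcal A$ of superblocks satisfies $\phi(\text{all of }\mathcal A\text{ is marked})\le\delta_1^{|\mathcal A|}$.*

*Proof.* We first show that a set $\sigma$ with at most $4\vartheta|B|$ sites in a block $B$ satisfies
$$\Pi_{1/4}(\sigma;B)\ge c\varepsilon|\sigma\cap B|/R.\tag{D.1}$$
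Within a coset containing $k$ minus spins, call a line *heavy* if it has more than $L/8$ of them. At most $(8k/L)^2\le k/2$ of the spins lie on two heavy lines. A line that is not heavy has a strand with mean at least $\frac14$.

If every strand of such a line has $|m|\ge\frac14$, all its minus spins are counted in $\Pi_{1/4}$. Otherwise a strand with $|m|<\frac14$ is adjacent to one with $|m|\ge\frac14$, and this pair contributes a constant. This proves (D.1).

By Proposition C.4 it suffices to bound the probability that all of $\mathcal A$ is loaded. On that event, with conditional probability at least $\frac13$, the set $\sigma$ has at least $c_0L_2|\mathcal A|/4$ sites in $\mathcal A$. Restrict $\sigma$ to the blocks of type $+$, and let $\sigma_0$ be the union of the resulting clusters that meet $\mathcal A$.

Let $\mathcal V$ consist of the superblocks within distance one of those meeting $\mathcal A$ or $\sigma_0$. By connectedness, $|\mathcal V|\le C(|\mathcal A|+|\sigma_0|/L_2)$. Hence $|\sigma_0|\ge cL_2|\mathcal V|$. Each component of $\mathcal V$ meets $\mathcal A$, so there are at most $C^v$ possible sets $\mathcal V$ of size $v\ge|\mathcal A|$.

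Fix $\mathcal V$, and let $\mathcal S$ be its set of defective blocks. For a small $c_3>0$ independent of $R_2$, Proposition C.4 gives
$$\phi(L|\mathcal S|>c_3R_2v)\le e^{-c_2c_3R_2v/2}(1+e^{-c_2L/2})^{R_2^2v}\le e^{-c_4R_2v}.$$

Otherwise, fix $\mathcal S$, for which there are at most $e^{c_3R_2v}2^v$ choices. Drop the constraints in the set $\mathcal T$ of plaquettes crossing the boundaries of its blocks. We have $|\mathcal T|\le Cc_3R_2v$.

A block adjacent to one of type $+$ has type $+$ or is defective. So no remaining plaquette meets both $\sigma_0$ and $\sigma\setminus\sigma_0$. Erasing $\sigma_0$ shows that a specified set occurs in this way with probability at most
$$e^{-2h|\sigma_0|-2\beta|A\sigma_0\setminus\mathcal T|}.$$
Sum over $\zeta=A\sigma_0\cap\mathcal T$, and apply Proposition B.1(b) and (D.1). For fixed $\mathcal V$ and $\mathcal S$, the total probability is at most
$$4^{|\mathcal T|}\exp\big(-cR_2v+C\delta R^2R_2^2v\big).$$
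Here $c$ is independent of $R_2$. For small $c_3$ and $\delta$, the sum over $\mathcal S$ is at most $e^{-c_4R_2v}$. Summing over $\mathcal V$ and taking $R_2$ large proves the lemma. $\square$

This completes the choice of constants. The upper bound on $\varepsilon$ determines $\beta_0$. From now on constants may depend on $\varepsilon$.

### D.2. The two phases

The bound of Lemma D.1 persists, with a different small $\delta_1$, if we unite the marks of two independent copies and add their neighbors. The *fill* of a connected set of marks is that set together with the regions it encloses.

By counting connected sets, all components have fewer than $\sqrt n$ elements, except with probability $e^{-\sqrt n}$. For these small components,
$$\mathbb E\exp\Big(n^{-1/2}\sum_{\mathcal K}|\mathcal K|^2\Big)\le\exp\Big(C\delta_1n^{-1/2}\,\#\text{superblocks}\Big).$$
So their fills cover less than one percent of the torus, again except with probability $e^{-\sqrt n}$. We disregard these exceptional events, and absorb their probabilities in the error terms.

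Fills are nested or non-adjacent. The complement of their union is connected, because the outer boundary of a finite connected set is connected [21]. All blocks in this complement therefore have one type, which we call the *phase*.

In phase $+$ we have $|\operatorname{supp}K|<N/8$, and hence $M>3N/4$. If $M>N/4$, at least one eighth of the blocks have mean at least $\frac18$. Given $\sigma$, each of these satisfies the bound on $|P\cap B|$ required for type $-$ with very small probability, independently. Thus phase $-$ implies $M\le N/4$, apart from probability $e^{-cN}$. This proves Theorem 5(2), with error $O(e^{-\sqrt n})$.

The same argument for $\sigma^*$ identifies phase $-$ with the event $\{|\sigma^*|\le N/4\}$. When $a=b$, the sets $\sigma$ and $-\sigma^*$ have the same law. So $\mathbb P(\mathcal G)\to\frac12$ on $\mathscr C$.

If $a-b$ is bounded below, still within the range of Proposition C.4, the comparison of odds used for (3.2) shows that phase $+$ has probability $1-O(e^{-\sqrt n})$.

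For an arbitrary regular $\theta\in\Theta_+$, take $\varepsilon=b/2$ and fix $a_1$ with $2\varepsilon<a_1<\min\{a,2\varepsilon+\varepsilon^4\}$. By stochastic monotonicity, $K$ at $(a_N,b_N)$ can be coupled as a subspace of $K$ at $(a_1,b_N)$. This proves Theorem 5(1).

### D.3. Decay of correlations

Take two independent copies, both in phase $+$. Suppose a cluster of $\operatorname{supp}K\cup\operatorname{supp}K'$ has large diameter. By the choice of $c_0$, each superblock it visits is within distance one of a superblock that contains $c_0L_2$ sites of one of the two supports. That superblock is loaded, or is not entirely of type $+$. It follows that the cluster lies in a single fill of the united and enlarged marks.

A fill of diameter $k$ requires at least $k$ connected marks. Using the monotone coupling at regular points, we conclude that for every sequence in Theorem 5,
$$
\mathbb P_{\theta_N}^{\otimes2}\big(\text{a cluster of }\sigma\cup\sigma'\text{ joins }x\text{ to distance }k\ \big|\ \mathcal G\times\mathcal G\big)\le Ce^{-ck}+Ce^{-\sqrt n}.\tag{D.2}
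$$

Let $f_0$ and $g_x$ be bounded local functions. Exchange $\sigma$ and $\sigma'$ on the clusters of $\sigma\cup\sigma'$ that meet the support of $f_0$. This involution preserves the product weight. It also preserves the event $\{|\sigma|+|\sigma'|\le N/4\}$, which differs from $\mathcal G\times\mathcal G$ by probability $O(e^{-\sqrt n})$. Unless those clusters reach the support of $g_x$, it reverses the sign of
$$(f_0(\sigma)-f_0(\sigma'))(g_x(\sigma)-g_x(\sigma')).$$
Therefore
$$|\mathrm{Cov}_{\theta_N}(f_0,g_x\mid\mathcal G)|\le Ce^{-c|x|}+Ce^{-\sqrt n}.\tag{D.3}$$

It remains to identify the local limit. Since $M$ stays away from the threshold $N/2$, every subsequential limit of $\mathbb P_{\theta_N}(\cdot\mid\mathcal G)$ is a Gibbs measure at $\theta$. By (D.2), all its minus clusters are finite.

Given a box $\Lambda$, take a much larger box $\Lambda'$ and reveal the clusters that meet its complement. With high probability they stay away from $\Lambda$. The remaining spins then have plus boundary conditions on a set between $\Lambda$ and $\Lambda'$. By the second Griffiths inequality, their correlations lie between those of the plus measures on $\Lambda'$ and on $\Lambda$. The limit is therefore the infinite-volume plus state at $\theta$.

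By translation invariance, (D.3) and dominated convergence, $N^{-1}\mathbb E(X\mid\mathcal G)$ and $N^{-1}\mathrm{Cov}(X\mid\mathcal G)$ converge to the corresponding means and sums of covariances in that state. This proves Theorem 5(3). $\square$
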